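# Melioration learning can settle where the replicator dynamics cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

When pay-offs depend on past frequencies of play, the replicator dynamics may cycle forever around an unstable equilibrium. We show that a large population of slow meliorating learners can follow such cycles and yet end up permanently near that equilibrium. We study the exact finite-memory process under a genericity condition, with pay-offs drawn from finite lotteries in which the best and worst prizes are always possible. With high probability, play settles near equilibrium in two classes of games. The first consists of 2×2 games with Lipschitz dependence on exponentially weighted frequencies, whose steady-state pay-off difference crosses zero once, from above. The second allows any number of actions, with additive linear frequency dependence and a globally evolutionarily stable set of steady-state equilibria. The mean lag must be small relative to $\log(1/\alpha)/\alpha$, where $\alpha$ is the learning rate. This order cannot be improved: with longer lags, players who remember one binary outcome per action can be trapped out of equilibrium forever.

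*JEL classification:* C72; C73; D83; Q20

*Keywords:* Learning; Melioration; Matching law; Replicator dynamics; Frequency-dependent pay-offs; Limit cycles; Social traps

## 1. Introduction

The consequences of routine economic choices often arrive late. A fishing ground is depleted, or a park littered, because of what many people have done over some stretch of the past. If these people adapt only to their own experience, one may ask whether their behavior ever comes to rest, and where. Psychology proposes an answer. Under melioration (Vaughan and Herrnstein, 1987; Herrnstein and Prelec, 1991), behavior shifts towards actions with higher remembered average pay-offs. The process is supposed to end in the matching law, under which all actions in use pay the same.

Brenner and Witt (2003) brought this hypothesis into game theory. In 2×2 games they found that a meliorating population moves in the direction of the replicator dynamics, more slowly the more its members differ. From their littering game they concluded that the replicator description extends to frequency-dependent pay-offs. Their argument treats frequencies as constant over the span of memory. This cannot be maintained in the long run, since the memory of a rarely chosen action may be arbitrarily old. Moreover, the replicator description often speaks against convergence to matching, because delays and environmental feedback produce persistent oscillations (Tao and Wang, 1997; Weitz et al., 2016; Tilman et al., 2020).

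Earlier results on learning leave this conflict open. Börgers and Sarin (1997) show that another reinforcement rule follows the replicator dynamics on finite time intervals, although each learner is eventually absorbed in a pure action. Hopkins (1999) and Lahkar and Seymour (2013) study deterministic limits of large learning populations with constant pay-offs. Duffy and Hopkins (2005) prove that learners sort into pure actions in market entry games, which have a potential and no lag. Masuda (2008) damps cycles by giving players different adaptation rates. Bielawski et al. (2025) find that a heterogeneous population with deterministic updating can remain chaotic in a congestion game, with only its time average converging to equilibrium.

The present paper shows that the absorption of individuals can turn convergence on average into approximate convergence of actual play. All players use the same rule and the same constant learning rate. Chance differences in experience make them form habits at different times, and these habits accumulate in nearly the equilibrium proportions, even when the equilibrium repels the replicator dynamics. Section 2 specifies the model. Section 3 treats 2×2 games with nonlinear frequency dependence, and Section 4 treats any number of actions with linear dependence. Section 5 shows that longer lags can create a permanent trap. Section 6 concludes. All proofs are in Appendix A.

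## 2. Melioration learning with lagged pay-offs

There are $n$ actions and an even number $N$ of players. In period $t=0,1,\dots$, player $I$ chooses action $i$ with probability $p_i^I(t)$. She remembers the pay-offs from the last $k_i\ge1$ occasions before $t$ on which she chose $i$. Their average is $\Phi_i^I(t)$, and $\bar\Phi^I=\sum_i p_i^I\Phi_i^I$.

**Hypothesis 1.** With learning rate $\alpha>0$, the probabilities change according to

$$p_i^I(t+1)=p_i^I(t)\left[1+\alpha\left(\Phi_i^I(t)-\bar\Phi^I(t)\right)\right].\tag{1}$$

**Remark.** For two actions, this is the rule of Brenner and Witt (2003) with their linear response function.

Fix a constant $\rho>0$.

**Assumption 1.** The population size satisfies $N\ge1/\alpha$. In every period the players are paired uniformly at random and choose independently. Initially $p_i^I(0)\ge\rho$ for all $i$ and $I$.

Let $r(t)$ be the population average of the vectors $p^I(t)$, and let $l(t)$ be the vector of realized action shares.

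**Assumption 2.** The expected pay-off of action $i$ against action $j$ is $\Pi(i,j;q(t))$, a Lipschitz function of

$$q(t)=\sum_{m\ge1}\nu_m\,l(t-m).\tag{2}$$

The weights $\nu_m$ are nonnegative and sum to one, and the shares before period 0 are given. The *mean lag* is $L=\sum_m m\nu_m$.

Exponential weights give the law $q(t+1)=(1-\eta)q(t)+\eta l(t)$ of the littering game, with $L=1/\eta$.

**Assumption 3.** Realized pay-offs and initial memories belong to a finite set of prizes in $[0,1]$. Given the history, the pairing and the current actions, prizes are drawn independently with the means in Assumption 2. The prizes 0 and 1 each have probability at least $\rho$.

The leading case is probabilistic reinforcement, where 0 and 1 are the only prizes and $\Pi$ is the probability of a reward.

If the shares stay at $x$ forever, action $i$ earns the steady-state pay-off

$$U_i(x)=\sum_j\Pi(i,j;x)\,x_j.\tag{3}$$

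We call $x$ an *equilibrium* if it uses only actions that maximize $U_i(x)$. An equilibrium thus satisfies the matching law, and no unused action pays more. Let $X$ be the set of equilibria. In Sections 3 and 4, all equilibria have the same pay-off $v$, on which we impose a genericity condition.

**Assumption 4.** For no action $i$ is $v$ an average of $k_i$ prizes, repetitions allowed.

This excludes finitely many values of $v$. It holds automatically if the prizes are 0 and 1 and all $k_i=1$.

We hold $\Pi$, the prize set, the $k_i$ and $\rho$ fixed. The following definition is uniform in $N$, the weights and the initial conditions.

**Definition.** Melioration *settles at* $X$ if there is a constant $K$ such that, for every $\varepsilon>0$, some $\delta>0$ has the following property. Whenever

$$\alpha\le\delta\qquad\text{and}\qquad L\le\delta\,\frac{\log(1/\alpha)}{\alpha},\tag{4}$$

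with probability at least $1-\varepsilon$ both of these statements hold:

1. All but $\varepsilon N$ players each repeat a single action in all periods $t\ge\alpha^{-K}$.
2. $\operatorname{dist}(l(t),X)\le\varepsilon$ in all periods $t\ge\alpha^{-K}$.

## 3. Cycles and the long run in 2×2 games

For two actions, let $r,l,q$ refer to action 1. With exponential weights and $\eta=\lambda\alpha$, the replicator dynamics for the share $x$ and the lagged share $y$ are

$$\dot x=x(1-x)\,a(x,y),\qquad \dot y=\lambda(x-y),\tag{5}$$

where $a(x,y)$ is the expected pay-off advantage of action 1.

Table 1 gives a variant of the littering game. Littering is more attractive when the opponent litters too, but accumulated litter lowers its pay-off.

**Table 1.** Expected pay-offs of the row player

| | Littering | Not littering |
|---|---|---|
| Littering | $0.8-0.4q$ | $0.6-0.4q$ |
| Not littering | $0.5$ | $0.5$ |

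**Lemma 1.** *Let Assumptions 1–3 hold with $n=2$ and exponential weights, where $\eta=\lambda\alpha$ for a fixed $\lambda>0$.*

*(a) Fix $q(0)$ and an initial strategy common to all players. As $\alpha\to0$, the process $(r,q)$ in the time scale $\alpha t$ converges in probability to the solution of (5), uniformly on bounded intervals.*

*(b) In the game of Table 1 with $\lambda<1/20$, the rest point $(1/2,1/2)$ is repelling. Every other solution of (5) with $0<x(0)<1$ approaches a nonconstant periodic orbit.*

A slow population therefore follows the cycle for as many turns as we please. Its long-run behavior is different.

**Theorem 1.** *Let Assumptions 1–4 hold with $n=2$ and exponential weights. Suppose that, for some $x^*\in(0,1)$, the difference $U_1(x)-U_2(x)$ is positive for $x<x^*$ and negative for $x>x^*$. Then melioration settles at $\{x^*\}$.*

**Remark.** Every fixed $\lambda>0$ satisfies (4) for small $\alpha$. Take the game of Table 1 with binary prizes, $k_1=k_2=1$ and $\lambda<1/20$. With high probability, the same process first follows the cycle and later stays forever near the repelling rest point.

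The reason is that the equilibrium acts as a barrier. Once a share greater than $x^*$ is nearly committed to action 1, that action does worse after a short delay, whatever the other players do. This prevents further commitments to it. The same holds for action 2 and the share $1-x^*$. Since private experience eventually commits almost everybody, both bounds must be nearly attained.

## 4. Melioration with many actions

With more than two actions, an overused action need not be an inferior one, and the barrier argument fails. We replace it by a static condition on the steady-state game.

**Assumption 5.** Pay-offs have the form $\Pi(i,j;q)=B_{ij}+(B'q)_i$, so that $U(x)=Ax$ with $A=B+B'$. The set $X$ is a polytope on which $Ax$ equals a constant vector $u^*$. For some $\kappa>0$,

$$(x-x^*)\cdot Ax\le-\kappa\operatorname{dist}(x,X)^2\tag{6}$$

for all distributions $x$ and all $x^*\in X$.

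**Remark.** This is a set-valued form of global evolutionary stability (cf. Hofbauer and Sandholm, 2009). It holds if $A$ has a strictly dominant action or a completely mixed evolutionarily stable strategy.

It also holds in every congestion game with nondecreasing affine costs. There $Ax=b-Jx$ with $J$ symmetric and positive semidefinite. The set $X$ is cut out of the simplex by $u^*\cdot x=v$ and $Jx=Jx^*$. The left side of (6) equals $-(v-u^*\cdot x)-(x-x^*)\cdot J(x-x^*)$, so (6) follows from Hoffman's bound, stated in Appendix A.

**Theorem 2.** *Under Assumptions 1–5, melioration settles at $X$.*

**Remark.** Condition (6) concerns only the sum $B+B'$. The immediate game $B$ may be of any strategic type, and the lag distribution may have any shape. Table 1 satisfies Assumption 5, so the theorem includes cases in which $X$ repels the replicator dynamics.

The difficulty is that oscillations might make players give up actions that are needed later. The proof shows that the population can always be assigned, up to a small error, to actions it still entertains in equilibrium proportions. This property survives each of the at most $n-1$ occasions on which the population splits into groups with no action in common.

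## 5. Long lags and social traps

An inferior action needs about $\log(1/\alpha)/\alpha$ periods to fall to a probability of order $\alpha$. At that level, a few bad experiences can eliminate it permanently. If the consequences of behavior take longer to appear, the population can enter a social trap in the sense of Cross and Guyer (1980).

**Theorem 3.** *Let Assumptions 1–3 hold with $n=2$, exponential weights, prizes 0 and 1, and $k_1=k_2=1$. Fix $q(0)$ such that action 1 is strictly dominant in the stage game $\Pi(\cdot,\cdot;q(0))$. There is a constant $C_0$ with the following property. If $L\ge C_0\log(1/\alpha)/\alpha$, then for every $\varepsilon>0$ the probability that all but $\varepsilon N$ players eventually choose only action 1 tends to one as $\alpha\to0$.*

**Remark.** In Table 1 with $q(0)=0$, almost everybody then litters forever and earns about $0.4$. Not littering would pay $0.5$ immediately. Thus the order of the lag in (4) cannot be raised in either Theorem 1 or Theorem 2.

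## 6. Conclusions

Under frequency-dependent pay-offs, the replicator dynamics can describe melioration over every bounded interval of learning time and still mispredict its outcome. In the games of Theorems 1 and 2, a large population of slow learners approximately attains the matching law if the lag satisfies (4). Any replicator cycles are then transient. With longer lags, habits may form before their consequences are felt, and even matching can fail.

The results have limits. They use probabilistic rewards and the genericity condition, and they give no rate for the error $\varepsilon$. The critical lag is determined only in order of magnitude. Nonlinear frequency dependence with more than two actions is not covered.

## Appendix A

**Conventions.** Put $\Lambda=\log(1/\alpha)$. It suffices to consider an arbitrary sequence of processes with $\alpha\to0$. For Theorems 1 and 2 we may assume $L=o(\Lambda/\alpha)$. Lemmas A.1–A.4 need no condition on $L$.

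Terms $o(1)$ are deterministic and uniform over players and times. "W.h.p." means with probability $1-o(1)$. By Markov's inequality, a property that holds w.h.p. for each player holds w.h.p. for all but a share $o(1)$ of them. Positive constants $C,c$ depend only on the fixed data and may change from line to line. We often omit the player index and write $\Delta$ for a one-period increment.

We use three standard facts.

**(F1)** Let events $E_t$ have conditional probabilities $p_t<1$. The probability that the running sum of the $p_t$ reaches $a$ with no event occurring is at most $e^{-a}$. If $p_t\le1/2$ up to the first event, then with probability at least $e^{-2a}$ no event occurs in a period $t$ with $\sum_{t'\le t}p_{t'}\le a$. Both bounds follow from the martingale $\prod_t\mathbf 1_{E_t^c}/(1-p_t)$.

**(F2)** (Freedman, 1975.) Suppose martingale increments are bounded by $a$ in absolute value and their conditional variances sum to at most $V$. Their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2ax))$.

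**(F3)** (Hoffman, 1952.) The distance from a point to a nonempty polyhedron is at most a constant times the point's largest constraint violation. The constant depends only on the constraint matrix.

Put $u_i(t)=\sum_j\Pi(i,j;q(t))r_j(t)$. Let $u_i^I(t)$ be player $I$'s expected pay-off from action $i$, given the history before $t$. Both lie in $[\rho,1-\rho]$, and they differ by at most $1/N\le\alpha$.

Let $R_1,\dots,R_{k_i}$ be the remembered prizes of action $i$, most recent first, and put

$$H_i=\frac1{k_i}\sum_{m=1}^{k_i}(k_i-m+1)R_m.$$

If $i$ is chosen and pays $R$, then $\Delta H_i=R-\Phi_i$. Otherwise $\Delta H_i=0$. Hence

$$p_i(\Phi_i-u_i^I)=\zeta_i-\Delta H_i,\tag{A.1}$$

where $\zeta_i$ is a martingale increment with $|\zeta_i|\le2$ and conditional variance at most $p_i$. The identity reflects the fact that a remembered prize is used for a time of order $1/p_i$. Waiting times play a similar role in the geometric resampling of Neu and Bartók (2013).

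Sum (A.1) over actions and periods, and apply the maximal inequality to the usual exponential supermartingale. For fixed $b>0$ and any stopping time $t_0$, with conditional probability at least $1-e^{-c(b)/\alpha}$,

$$\left|\sum_{t=t_0}^{t_1-1}(\bar\Phi-p\cdot u^I)\right|\le b(t_1-t_0)+\frac1\alpha\quad\text{for all }t_1\ge t_0.\tag{A.2}$$

For a given player and action $i$, divide time into *gaps*, each ending with a choice of $i$. The last gap may be infinite. Let $V_i(M)$ count the gaps containing a period with $p_i\le M\alpha$.

**Lemma A.1.** *For $1\le M\le\Lambda$, small $\alpha$ and every integer $m\ge0$,*

$$\Pr\{V_i(M)>m(k_i+1)\}\le(1-e^{-CM})^m.$$

*The expected number of periods with $\alpha\le p_i\le M\alpha$ is at most $Ce^{CM}/\alpha$.*

**Proof.** Start at a stopping time with $p_i\le M\alpha$. We claim that, with probability at least $e^{-CM}$, action $i$ is chosen at most $k_i$ more times.

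By (F1), with probability at least $1/2$, either $i$ is never chosen again or the sum of $p_i$ over the periods preceding its next choice is below 1. In the second case $p_i$ grows by at most $2\alpha$, because $\Delta p_i\le\alpha p_i$. The prize is then 0 with probability at least $\rho$.

Repeat this $k_i$ times. With probability at least $(\rho/2)^{k_i}$, either the choices of $i$ cease on the way, or we reach a time with $\Phi_i=0$ and $p_i\le(M+2k_i)\alpha$. From then until the next choice of $i$, each period multiplies $p_i$ by $1-\alpha\bar\Phi$. On the event (A.2) with $b=\rho/2$, the sum of $p_i$ up to and including that choice is at most $CM$. By (F1), the choice never occurs with probability at least $e^{-2CM}-e^{-c/\alpha}$. This proves the claim.

Applying the claim afresh after every $k_i+1$ counted gaps gives the tail bound. Finally, $\mathbb E\sum_t p_i\mathbf 1\{p_i\le M\alpha\}$ is the expected number of choices made at such probabilities. It is at most $\mathbb EV_i(M)\le Ce^{CM}$, which gives the second statement. □

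**Lemma A.2.** *There is a constant $K_0$ with the following property. For small $\alpha$, any two players and any two actions, the expected number of periods in which all four probabilities are at least $\alpha$ is at most $\alpha^{-K_0}$.*

**Proof.** By (1) and (A.1), $y_i=\log p_i+\alpha H_i/p_i$ satisfies

$$\Delta y_i=\alpha(u_i-\bar\Phi)+\alpha\zeta_i/p_i+O(\alpha^2/p_i).$$

Put $y=y_i^I-y_j^I-y_i^{I'}+y_j^{I'}$, and let $Q$ be the sum of the reciprocals of the four probabilities. The first terms cancel. Thus $\Delta y$ is a martingale increment plus $O(\alpha^2Q)$, and $|\Delta y|\le C\alpha Q$. Given the pairing and the actions, the two prizes are independent with variances at least $\rho/2$. The martingale increment therefore has conditional variance at least $\rho\alpha^2Q/2$.

Consider a run of periods in which all four probabilities exceed $M\alpha$, for a constant $M\ge2$. There $\alpha Q\le4/M$, so $\mathbb E_t(\Delta y)^2\ge\rho\alpha^2Q/8$ for small $\alpha$. If $\beta|\Delta y|\le1$, Taylor's formula gives

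$$\mathbb E_t\,\Delta\cosh(\beta y)\ge(c\beta^2-C\beta)\,\alpha^2Q\cosh(\beta y).$$

Choose $\beta$ so that $c\beta^2-C\beta\ge1$, and then $M$ so that $\beta|\Delta y|\le1$. Up to the end of the run, $|y|\le2\Lambda+C$. By optional stopping, its conditional expected length is at most $C\alpha^{-2-2\beta}$.

Each run is followed by a period in which one of the four probabilities lies in $[\alpha,M\alpha]$. By Lemma A.1, the expected number of such periods is at most $C/\alpha$. Hence $K_0=2\beta+4$ suffices. □

**A change of scale.** From now on, $s$ measures time in units of $\Lambda/\alpha$ periods. Let $S=\alpha^{-K_0-1}$ in these units, rounded to a whole period. This is fewer than $\alpha^{-K}$ periods, with $K=K_0+3$. At $s=\alpha t/\Lambda$, define

$$d_i^I=-\frac{\log p_i^I(t)}\Lambda,\qquad Y_i=\frac\alpha\Lambda\sum_{t'<t}u_i(t'),\qquad G^I=\frac\alpha\Lambda\sum_{t'<t}\bar\Phi^I(t').$$

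Interpolate these linearly, and keep $p,r,l,q$ constant within periods. We call $d_i$ the *depth* of action $i$. It is 2-Lipschitz and starts at $o(1)$. Depth 1 corresponds to probability $\alpha$. The slopes of $Y_i$ and $G$ lie in $[0,1]$.

For a time interval, $[f]$ denotes the increment of $f$ and $\bar r$ the average of $r$. Since $N\ge1/\alpha$, Hoeffding's inequality shows that w.h.p. $l=r+o(1)$ throughout $[0,S]$. We work on this event when needed.

**Lemma A.3.** *Fix $T$. For each player, w.h.p., for every action $i$ and every interval in $[0,S]$ of length at most $T$,*

$$\bigl|[d_i]-[G-Y_i]\bigr|\le(\text{time in the interval with }p_i<\alpha)+o(1).\tag{A.3}$$

**Proof.** By (1), the left side equals $\Lambda^{-1}|\alpha\sum(\Phi_i-u_i^I)|+o(1)$. Put $M=\sqrt{\log\Lambda}$ and $\omega=1/\max(p_i,M\alpha)$. Multiplying a summand by $\omega p_i$ changes it only when $p_i<M\alpha$, and then by at most 1. By Lemma A.1, w.h.p. the total time with $\alpha\le p_i<M\alpha$ is $o(1)$. By (A.1), it remains to show that $\sum\alpha\omega(\zeta_i-\Delta H_i)=o(\Lambda)$.

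We have $\alpha\omega\le1/M$ and $|\Delta\omega|\le2\alpha\omega$. Summation by parts bounds $|\sum\alpha\omega\Delta H_i|$ by $C(1+T\Lambda)/M$.

The increments $\alpha\omega\zeta_i$ are bounded by $2/M$, and their conditional variances sum to at most $(T+1)\Lambda/M$. By (F2), their sum exceeds $\Lambda M^{-1/4}$ in absolute value with probability at most $2\alpha^{c(T)\sqrt M}$. A union bound over the polynomially many intervals of periods completes the proof. □

**Abandoned actions.** Fix $\gamma>0$ and an interval $[v_-,v_+]$ at distance at least $\gamma$ from every possible value of every $\Phi_i$. Let $h$ be bounded away from zero, with $h\le\alpha^{-K_0}$. Put $\theta=3h/\gamma$, rounded up to a whole period.

A player *abandons* an action when it has first gone unchosen for a time $\theta$. The action is *live* up to and including that moment. While live, it spends time at most $\theta V_i(1)$ with $p_i<\alpha$.

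For each player, let $\tau$ be the infimum of the times $s'$ at which

$$v_-(s'-s)-h\le G(s')-G(s)\le v_+(s'-s)+h\tag{A.4}$$

fails for some $s\le\min(s',S)$.

**Lemma A.4.** *(a) For each player, w.h.p., an action abandoned at $s_0\le\min(S,\tau)$ has depth at least 1 on $[s_0,\tau]$ and is not chosen in any period beginning there.*

*(b) W.h.p., all but a share $o(1)$ of the players have at most one live action at time $S-1$.*

**Proof.** (a) The following three statements hold w.h.p. for each action $i$.

- No stretch in $[0,S]$ without a choice of $i$ has $\sum p_i>\Lambda^2$. This follows from (F1) and a union bound.
- Action $i$ is never chosen at depth at least $1+h$ while live. The expected number of such choices is at most $\alpha^{1+h}(\theta\Lambda/\alpha)\mathbb EV_i(1)=o(1)$.
- After $s_0$, action $i$ is never chosen at a time $s'$ with depth at least $1+h+\gamma(s'-s_0)/2$. The expected number of such choices is at most $\sum_{t\ge0}\alpha^{1+h}e^{-\gamma\alpha t/2}=o(1)$.

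The gap leading to abandonment starts at $s=s_0-\theta$. Within $1/\alpha$ periods, $p_i$ changes by a bounded factor. The first statement therefore gives $d_i\ge1-o(1)$ at both $s$ and $s_0$. The second gives $d_i(s)\le1+h+o(1)$. During the gap $\Phi_i$ is constant, and

$$d_i(s')-d_i(s)=G(s')-G(s)-(\Phi_i+O(\alpha))(s'-s).$$

If $\Phi_i\ge v_++\gamma$, then (A.4) gives $d_i(s_0)\le1-h/2$, a contradiction. Hence $\Phi_i\le v_--\gamma$. For $s_0\le s'\le\tau$, and as long as the gap lasts, (A.4) now gives

$$d_i(s')\ge1+h+\gamma(s'-s_0)/2.$$

By the third statement, the gap does not end.

(b) For each player, w.h.p. $\theta V_i(1)+1\le S/10$ for all $i$. Suppose two such players both have $i$ and $j$ live at $S-1$. Then all four probabilities are at least $\alpha$ for a time of at least $S/2$. By Lemma A.2, this has probability $o(1)$. The share $z$ of such players with $i$ and $j$ live therefore satisfies $\mathbb E\,z(z-1/N)=o(1)$. □

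For Theorems 1 and 2, let $u^*$ be the value of $U$ on $X$, and call $i$ a *best reply* if $u_i^*=v$. Choose $\gamma$ so that every possible average is at distance at least $3\gamma$ from $v$, and $u_i^*\le v-3\gamma$ for every other action. Put $v_\pm=v\pm2\gamma$.

**Lemma A.5.** *In the setting of Theorem 1 or 2, fix $g\in(0,1]$ and a sufficiently small $\mu>0$. W.h.p. the following implication holds. Suppose the average of $r$ on $[S-g,S]$ is within $\mu$ of $X$. Suppose also that all but a share $\mu$ of the players have a live best reply at $S-g$ and satisfy*

$$|[G]-vw|\le2\gamma w+h/2\tag{A.5}$$

*on every interval in $[0,S]$, where $w$ is its length. Then, from time $S$ on, all but a share $2\mu$ of the players repeat a single action forever, and $l$ stays within $C\mu$ of $X$.*

**Proof.** Discard the exceptional players. Also discard the share $o(1)$ for whom a conclusion of Lemma A.4 fails, or for whom (A.2) with $b=\gamma/2$ fails from time $S$. Let $\tau^*>S$ be the smallest $\tau$ among those remaining.

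On $[S-g,\tau^*]$, each remaining player chooses only her one best reply and gives it probability $1-o(1)$. Thus $r$ and $l$ stay within $C\mu$ of a fixed point of $X$. The same holds for $q$ on $[S,\tau^*]$, because lags longer than $g$ have total weight at most $\alpha L/(g\Lambda)=o(1)$.

For small $\mu$, the remaining players therefore have $|p\cdot u^I-v|\le\gamma$ on $[S,\tau^*]$. By (A.2),

$$|G(s')-G(S)-v(s'-S)|\le2\gamma(s'-S)+o(1)$$

there. Together with (A.5), this shows that (A.4) holds up to $\tau^*$ with slack $h/2-o(1)$. By continuity, $\tau^*=\infty$. □

**Proof of Lemma 1.** (a) Write $p=p_1^I$. By (A.1),

$$\Delta p=\alpha p(1-p)a(r,q)+\alpha(1-p)(\zeta_1-\Delta H_1)-\alpha p(\zeta_2-\Delta H_2)+O(\alpha^2).$$

Over $O(1/\alpha)$ periods, the $\Delta H$ terms contribute $O(\alpha)$ by summation by parts. The martingale terms have expected maximal sum $O(\sqrt\alpha)$ by Doob's inequality. Also $\Delta q=\lambda\alpha(r-q+o(1))$. Gronwall's inequality, applied to $N^{-1}\sum_I|p^I-x|+|q-y|$, gives the claim.

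(b) Here $a(x,y)=0.2(x-\tfrac12)-0.4(y-\tfrac12)$. The only interior rest point is $(1/2,1/2)$. Its Jacobian has trace $1/20-\lambda>0$ and determinant $\lambda/20>0$, so it is a source. The function $z=\log(x/(1-x))-0.4y/\lambda$ satisfies $\dot z=-0.2(x-\tfrac12)$. Since $y\in[0,1]$, it follows that $z$ is bounded and $x$ stays away from 0 and 1. The Poincaré–Bendixson theorem now gives the claim. □

**Proof of Theorem 1.** Put $f=U_1-U_2$. Then $u_1-u_2=f(q)+(r-q)\chi(q)$ for a Lipschitz function $\chi$. If $\Gamma'=\chi$, the law of motion of $q$ gives

$$(l-q)\chi(q)=\Delta\Gamma(q)/\eta+O(\eta|l-q|).$$

Since $|\Delta r|\le\alpha$ and $l=r+o(1)$, we have $\eta|l-q|\le\alpha+\eta(1-\eta)^t+o(1)$ in period $t$. Using $1/\eta=o(\Lambda/\alpha)$, we obtain

$$[Y_1-Y_2]=\int f(q)\,ds+o(1)\tag{A.6}$$

on every interval in $[0,S]$ of length at most 1.

Fix a small $\mu>0$. Call a player regular if she satisfies Lemma A.3 with $T=1$. W.h.p. all but a share $o(1)$ are regular. We claim that, at every $s_1\le S$, fewer than $(x^*+\mu)N$ regular players have $d_2\ge1$.

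Suppose otherwise. For each of these players, take the last time before $s_1$ at which $d_2=1/4$. Let $s$ be the latest of these times, attained by player $I$. Then $s\le s_1-3/8$.

On $[s,s+1/8]$ all these players have $d_2\ge1/4$, so $r\ge x^*+\mu-o(1)$. Hence $q\ge x^*+\mu/2$ there, apart from an initial part of length $o(1)$. By (A.6), $[Y_1-Y_2]$ is negative and bounded away from zero. On the same interval, player $I$ has $d_1=o(1)$ and $d_2\le1/2$. Thus (A.3) gives

$$[d_2^I]=[Y_1-Y_2]+o(1)<0,$$

contrary to the choice of $s$. This proves the claim. Symmetrically, fewer than $(1-x^*+\mu)N$ regular players have $d_1\ge1$.

Call a player undecided if both her probabilities are at least $\alpha$. The two bounds imply that, on $[0,S]$, $|r-x^*|\le3\mu$ whenever the undecided share is below $\mu$. Summing Lemma A.2 over pairs of players, the expected number of periods with a larger undecided share is at most $2\mu^{-2}\alpha^{-K_0}$. Take $h=\alpha^{-K_0}$. W.h.p. these periods occupy time $o(h)$.

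Now $|u_i-v|\le C(|r-x^*|+|q-x^*|)$. Over any interval of periods, (2) gives $\sum|q-x^*|\le\sum|l-x^*|+L$. On every interval of length $w$ in $[0,S]$ we therefore have

$$\int|u_i-v|\,ds\le C\mu w+o(h).$$

Apply (A.2) with $b=\gamma/2$ from every starting period. For small $\mu$, this yields (A.5) for all but a share $o(1)$ of the players. By Lemma A.4, all but a share $o(1)$ then have exactly one live action at $S-1$, the other having depth at least 1 on $[S-1,S]$. The two bounds give $|r-x^*|\le3\mu$ on that interval.

Both actions are best replies, so Lemma A.5 applies with $3\mu$ in place of $\mu$. Since $\mu$ was arbitrary, the theorem follows. □

**Proof of Theorem 2.** Fix a small $g>0$ and put $h=16g$. The constants $C,c$ below do not depend on $g$. By Lemma A.1, the probability that $\theta V_i(1)>1/100$ for some $i$ is at most $Ce^{-c/g}$. For small $g$ this is at most $\mu^2/2$, where $\mu=e^{-c_1/g}$ and $c_1>0$ is a constant.

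Put $T=1/\mu$. Call a player *good* if she satisfies Lemmas A.3 and A.4(a), and $\theta V_i(1)\le1/100$ for all $i$. With probability at least $1-\mu-o(1)$, the share of bad players is at most $\mu$ and $l=r+o(1)$ on $[0,S]$. We argue pathwise on this event.

Over any interval of periods, $\sum q=\sum l+O(L)$. On intervals of length $w\le T$ in [0, S], therefore,

$$[Y]=wA\bar r+o(1).\tag{A.7}$$

*Step 1: Stopping the process.* Choose $\varepsilon_0>0$ such that $\operatorname{dist}(x,X)\le\varepsilon_0$ implies $\|Ax-u^*\|_\infty\le\gamma$. Let $\sigma$ be the first $s\in[g,S]$ at which the average of $r$ on $[s-g,s]$ has distance at least $\varepsilon_0$ from $X$. If there is none, put $\sigma=S$.

For a good player, let $e$ be the smallest depth of a best reply. We show that $e\le7g$ and that (A.5) holds on $[0,\sigma]$. This is immediate if $\sigma=g$.

Otherwise, take an interval of length $g$ in $[0,\sigma]$ that starts with $e\le7g$. Let $j$ be the most probable action at its end. Apply (A.3) and (A.7) to $j$ and to the best reply attaining $e$ at the start. This gives

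$$(v-\gamma)g+[e]-o(1)\le[G]\le(u_j^*+\gamma)g+o(1).\tag{A.8}$$

If $e\ge3g$ at the start, then $e\ge g$ at the end. In that case $j$ is not a best reply, and (A.8) gives $[e]<0$. By induction, $e\le5g$ at multiples of $g$, and $e\le7g$ throughout. Summing (A.8) over consecutive intervals, with a remainder shorter than $g$, gives $|[G]-vw|\le2\gamma w+8g$. This is (A.5).

In particular $\tau\ge\sigma$. On intervals of length at most $T$ in $[0,\sigma]$, a good player thus has the following properties:

- (i) If $d_i\le1$ throughout, then $[d_i]=[G-Y_i]+o(1)$.
- (ii) If $i$ is live throughout, the same equation holds with error at most $1/100+o(1)$, and $d_i\le2$.
- (iii) Abandoned actions have depth at least 1, and some best reply is live.

*Step 2: An inequality unaffected by the lag.* Let $\bar G$ be the population average of the $G^I$. For $x^*\in X$, put $\Psi=\bar G-x^*\cdot Y$. We claim that, uniformly in $x^*$ and over intervals of length $w\le T$ in $[0,\sigma]$,

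$$[\Psi]\le w\left(\mu-\kappa\operatorname{dist}(\bar r,X)^2\right)+o(1).\tag{A.9}$$

We use a fluid limit of the kind familiar from queueing theory (Dai, 1995).

Fix $0<b\le1/4$ and consider $[s-b,s]$. For a good player and an action with $d_i(s)\le\Lambda^{-1/2}$, property (i) gives $[G]\le[Y_i]+o(1)$. Her other actions have total probability $o(1)$ at $s$. Averaging over actions and players yields

$$\bar G(s)-\bar G(s-b)\le r(s)\cdot(Y(s)-Y(s-b))+\mu b+o(1).\tag{A.10}$$

Suppose (A.9) fails by a fixed amount along a sequence of realizations and intervals. Shift the intervals to start at zero, and subtract the initial values of $\bar G$ and $Y$. Along a subsequence, $w$ and $x^*$ converge, $\bar G$ and $Y$ converge uniformly, and $r$ converges weakly in $L^2$. The limiting length is positive, since $\Psi$ is Lipschitz.

In the limit, (A.7) gives $Y'=Ar$ almost everywhere. Inequality (A.10) holds without its error for every rational $b$ and almost every $s$. Dividing by $b$ and letting $b\to0$ gives $\bar G'\le r\cdot Ar+\mu$. By (6),

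$$\Psi'\le\mu-\kappa\operatorname{dist}(r,X)^2.$$

Integration and Jensen's inequality contradict the assumed failure.

*Step 3: Assignments.* An *assignment* $\pi$ gives each player a distribution $\pi^I$ over actions. Its cost at time $s$ is

$$W_\pi(s)=\frac1N\sum_{I,i}\pi_i^I\min(d_i^I(s),1).$$

Let $W(s)$ be the least cost of an assignment whose average lies in $X$. Then $W(0)=o(1)$. By moving mass between actions, the average of an assignment can be changed from $x$ to $x'$ at additional cost at most $\|x-x'\|_1$.

On a given interval, call a pair $(I,i)$ *lost* if $I$ is bad or $d_i^I\ge1/2$ at some time in it. Let $\pi$ have average $x^*\in X$, and use this $x^*$ in $\Psi$. By (i),

$$[W_\pi]=[\Psi]+\frac1N\sum_{(I,i)\text{ lost}}\pi_i^I\left([\min(d_i^I,1)]-[G^I-Y_i]\right)+o(1).\tag{A.11}$$

*Step 4: The cost stays small.* Join two actions if both are live for some good player, and call the connected components *blocks*. Blocks can only split. Hence $[0,\sigma]$ consists of at most $n$ *phases*, closed on the right, with constant blocks.

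In a phase, each good player belongs to the block containing her live actions. Her actions outside it have depth at least 1 throughout the phase, including its left endpoint $s_0$. We claim that, for fixed $\xi\in[\mu,1]$ and small $\alpha$,

$$W(s_0)\le\xi\quad\Longrightarrow\quad W\le C\xi^{1/4}\text{ throughout the phase}.\tag{A.12}$$

Put $T_0=\xi^{-1/2}\le T$. The proof has three parts.

*(a) Cumulative pay-offs stay close to their equilibrium values.* Take an interval of length $w\le T_0$ in the phase. By (ii), $|[Y_i-Y_j]|\le5$ for actions joined at the end of the phase. By (A.7), $wA\bar r$ is therefore constant on each block up to an error $C$.

Let $x^0\in X$ be the average of an optimal assignment at $s_0$. On every block, the totals of both $x^0$ and $\bar r$ are within $C\xi$ of the share of good players belonging to it. Write $D=\operatorname{dist}(\bar r,X)$. By (F3), there is $x^*\in X$ with the same block totals as $x^0$ and $\|\bar r-x^*\|_1\le C(D+\xi)$. Thus (6) gives

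$$\kappa wD^2\le(x^*-\bar r)\cdot wA\bar r\le C(D+\xi)+C\xi w.$$

Multiplying by $w$ gives $\kappa(wD)^2\le CwD+C$, so $wD\le C$. Using (A.7), and then (ii) for a live best reply, we obtain

$$\|[Y]-wu^*\|_\infty\le C,\qquad |[G^I]-wv|\le C\ \text{ for good }I.\tag{A.13}$$

*(b) A cheap assignment existed recently.* Fix $s_1$ in the phase. We find $s\in[\max(s_0,s_1-T_0),s_1]$ and an assignment $\pi$ with average in $X$ such that $W_\pi(s)\le C\xi^{1/4}$.

If $s_1-s_0\le T_0$, take $s=s_0$. Otherwise, (A.13) gives $[\Psi]\ge-C$ on $[s_1-T_0,s_1]$. Divide this interval into $\lceil\xi^{-3/4}\rceil$ equal parts, each of length at most $\xi^{1/4}$. Summing (A.9) shows that $\operatorname{dist}(\bar r,X)\le C\xi^{1/4}$ on one of them.

Let $s$ be the left endpoint of that part, and assign to each player her average strategy over it. Since $\sum_i p_id_i=o(1)$ at all times and depths are 2-Lipschitz, the cost at $s$ is at most $2\xi^{1/4}+o(1)$. Moving the average into $X$ gives the required $\pi$.

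*(c) This assignment remains cheap.* The assignment $\pi$ uses only best replies. For $s'\in[s,s_1]$, let $m(s')$ be its mass on pairs $(I,i)$ lost in $[s,s']$ with $I$ good. Bad players contribute at most $\mu(1+T_0)\le2\xi^{1/2}$ to (A.11). Hence (A.9), (A.11) and (A.13) give

$$W_\pi(s')\le C\xi^{1/4}+Cm(s').\tag{A.14}$$

Put $Z(s')=Y(s')-s'u^*$ and $z_1=s$. Let $z_{a+1}$ be the first time in $(z_a,s_1]$ at which $Z$ has sup-norm distance at least $1/20$ from each of $Z(z_1),\dots,Z(z_a)$. By (A.13), $Z$ stays in a ball of radius $C$, so there are at most $C$ such times. Append $s_1$ as a final endpoint.

Suppose $I$ is good, $i$ is a best reply, and $d_i^I$ first reaches $1/2$ at $s'\in(s,z_{a+1}]$. There is $b\le a$ with $z_b\le s'$ and $\|Z(s')-Z(z_b)\|_\infty\le1/20$. Let $j$ be her most probable action at $s'$. By (iii), both $i$ and $j$ are live at $s'$. Since $u_j^*\le u_i^*$, property (ii) on $[z_b,s']$ gives

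$$[d_i^I]\le[d_j^I]+[Y_j-Y_i]+\tfrac2{100}+o(1)\le\tfrac1{10}+\tfrac2{100}+o(1).$$

Thus $d_i^I(z_b)\ge1/4$. A pair already lost at $s$ satisfies this with $b=1$. Consequently,

$$m(s')\le4\sum_{b\le a}W_\pi(z_b)\qquad\text{for }s'\le z_{a+1}.$$

Insert this in (A.14) and use induction on $a$. Since the number of steps is bounded, $W_\pi(s_1)\le C\xi^{1/4}$. This proves (A.12).

Applying (A.12) to the successive phases, starting with $\xi=\mu$, gives $W\le C\mu^{4^{-n}}$ on $[0,\sigma]$.

*Step 5: Conclusion.* Take an interval $[s,s+g]\subset[0,\sigma]$ and an optimal assignment at $s$. For $g\le1/8$, a good player's pair can be lost only if its depth at $s$ is at least $1/4$. The lost mass is therefore at most $\mu+4W(s)$. By (A.11), $[\Psi]\ge-C(W(s)+\mu)-o(1)$. Then (A.9) yields

$$\operatorname{dist}(\bar r,X)^2\le Cg^{-1}\exp(-4^{-n}c_1/g).\tag{A.15}$$

The right side tends to zero with $g$. For small $g$ it is below $\varepsilon_0^2$, which forces $\sigma=S$.

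Step 1 and (A.15) now supply the hypotheses of Lemma A.5. Both the tolerance and the exceptional probability tend to zero with $g$, which proves the theorem. □

**Proof of Theorem 3.** By continuity, there is $b>0$ such that $u_1-u_2\ge b$ whenever $q$ is in a fixed neighborhood of $q(0)$. Put $T=3/b$. On $[0,T]$, the variable $q$ moves by at most $T/C_0$, so it stays in this neighborhood if $C_0$ is large.

The only possible averages are 0 and 1. Apply Lemma A.4 with $[v_-,v_+]=[\rho/2,1-\rho/2]$, $\gamma=\rho/2$ and a small fixed $h$. By (A.2), applied from every starting period up to $S$, each player has $\tau=\infty$ w.h.p. With probability at least $1-Ce^{-c/h}-o(1)$, she also satisfies Lemmas A.3 and A.4(a), and $\theta V_2(1)\le1/100$.

Suppose action 2 is live at $T$ for such a player. Then $d_2\le2$ on $[0,T]$. As long as $d_1\le1/2$, (A.3) gives

$$d_2(s)-d_1(s)\ge bs-\tfrac1{100}-o(1).$$

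Hence $d_1$ cannot reach $1/2$, since $d_2$ would then be $o(1)$. The inequality therefore holds at $T$ and gives $d_2(T)>2$, a contradiction.

So she abandons action 2 before $T$ and never chooses it again. Since $h$ can be arbitrarily small, Markov's inequality completes the proof. □
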